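\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}

\title{Continuity and loss of mass in\\ non-conservative optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-conservative optimal transport, mass sent from $x$ to $y$ is multiplied by a factor $m(x,y)$. We ask for which factors Caffarelli's theorem survives, i.e.~smooth positive densities on a convex domain in $\R^n$, $n\ge2$, are always joined by a continuous optimal map for the quadratic cost. Assuming only that $m$ is continuous and positive, we show that this forces $m(\cdot,y)$ to be convex (along lines through $y$ if $n=2$) and to satisfy a Harnack inequality. Consequently, every loss of mass in transit, however small, destroys continuity, and a factor preserves continuity on all balls if and only if it depends on the destination alone. Conversely, for smooth factors, uniform convexity in $x$ gives H\"older continuous maps on small balls. For $m=1-\frac k2|x-y|^2$ on a ball, continuity holds exactly when $1\le m\le2$.
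\end{abstract}

\section{Introduction}

For the quadratic cost, Brenier~\cite{Bre91} showed that optimal transport between densities is carried out by a map. Caffarelli~\cite{Caf92} showed that on a bounded convex domain this map is continuous in the interior whenever both densities are bounded away from zero and infinity. Which other \emph{costs} share this property is governed by a fourth-order condition, found by Ma, Trudinger and Wang~\cite{MTW05} and shown to be necessary by Loeper~\cite{Loe09}.

Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP25} deformed the problem in another direction, by changing the \emph{constraint}. Given a mass-change factor $m>0$ and probability measures $\mu,\nu$, they consider
\begin{equation}\tag{KP}\label{KP}
 \min_{\pi\in\Gamma_m(\mu,\nu)}\int c(x,y)\,\pi(dx,dy),
\end{equation}
where $\Gamma_m(\mu,\nu)$ consists of the probability measures $\pi$ with
\[
 (\mathrm{Proj}_1)_\sharp\pi=\mu\qquad\text{and}\qquad(\mathrm{Proj}_2)_\sharp(m\pi)=\Big(\int m\,d\pi\Big)\,\nu .
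\]
They prove strong duality, construct optimal maps for two families of leaking factors, and leave the regularity of these maps open.

In this article we keep the cost quadratic and treat the factor as the unknown: \emph{which laws of loss or gain are compatible with continuity of optimal maps?} One might expect another fourth-order condition, satisfied by some leaks and violated by others. Instead there is an obstruction of second order. It can be detected without differentiating $m$, and it excludes all leaks at once. We obtain:
\begin{itemize}
 \item \emph{Necessary conditions} for arbitrary continuous factors, namely convexity in the source variable and a Harnack inequality (see Section~\ref{sec:necessary}).
 \item A \emph{complete answer for losses}: if $m\le1$ and $m(y,y)=1$, continuity holds only for $m\equiv1$ (see Section~\ref{sec:rigidity}).
 \item A \emph{complete answer on the whole space}, for loss and gain alike: continuity holds on every ball if and only if $m$ does not depend on $x$ (see Section~\ref{sec:rigidity}).
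 \item A \emph{converse}: if $m$ is smooth and $D_x^2m>0$, optimal maps on small balls are H\"older continuous up to the boundary (see Section~\ref{sec:sufficient}).
 \item The \emph{classification of smooth isotropic factors} on small balls (see Section~\ref{sec:isotropic}).
 \item An \emph{exact threshold} on balls of any size, for a family that contains the quadratic gains and product factors (see Section~\ref{sec:example}).
\end{itemize}
Earlier work, and the arguments we borrow from it, are discussed in Section~\ref{sec:literature}. For an arbitrary gain on one fixed domain, our necessary conditions and our sufficient conditions do not coincide, and we do not give a characterization.

\section{Motivating example: Leaking and filling buckets}\label{sec:example}

We fix the setting and then look at the simplest factors. The results of this section are proved in Appendix~\ref{app}, using the theory of Section~\ref{sec:theory}.

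\begin{assumption}
Unless stated otherwise, $n\geq2$, the set $\Omega\subset\R^n$ is non-empty, bounded, open and convex, and $\X=\overline\Omega$ is both the source and the target space. The cost is $c(x,y)=\frac12|x-y|^2$, and $m:\X\times\X\to(0,\infty)$ is continuous.
\end{assumption}

We call a probability measure on $\X$ \emph{smooth} if it has a density in $C^\infty(\X)$ that is positive on $\X$. We call it \emph{non-degenerate} if it has a density bounded away from zero and infinity on $\X$.

\begin{definition}[Continuity property]
The factor $m$ has the property \textup{(CP)} on $\Omega$ if for all smooth $\mu,\nu$ some minimizer of~\eqref{KP} has the form $(\Id,T)_\sharp\mu$ with $T:\Omega\to\X$ continuous.
\end{definition}

\begin{remark}[Factors depending on the destination]\label{rem:destination}
If $b:\X\to(0,\infty)$ is continuous, then $\Gamma_{b(y)m}(\mu,\nu)=\Gamma_m(\mu,\tilde\nu)$, where $\tilde\nu$ is the normalization of $\nu/b$. Hence every factor $m(x,y)=b(y)$ has (CP), by Caffarelli's theorem.
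\end{remark}

The leaky Monge problem of~\cite{KMP25} describes sand carried in buckets with a hole. Typical factors are $1-k|x-y|$, $e^{-k|x-y|}$ and $1-\frac k2|x-y|^2$ with $k>0$. For $k<0$ the buckets fill up on the way. The next example is only meant to explain why the sign of $k$ matters.

\begin{example}[Two construction sites]
Let $\Omega$ be a ball centered at $0$, let $\mu$ be uniform, and let almost all of $\nu$ be divided equally between two sites $\pm te$, where $|e|=1$. Almost all sand goes to the nearer site. A continuous map has to stretch a neighborhood of $0$ across the gap between the sites. For $x\perp e$, sending a unit of sand to the midpoint instead of to a site saves $t^2/2$. The midpoint accepts only a fixed small amount, and the saving per \emph{delivered} unit is
\[
 \frac{t^2}{2\,m(x,0)} .
\]
If the buckets leak, this is smallest at $x=0$. The midpoint is then supplied from far away, and the sand near $0$ is torn in two. If the buckets fill up, the midpoint prefers nearby sand.
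\end{example}

The following family contains the quadratic gains. It also contains products $a(x)b(y)$, the form taken by a selling fee followed by a buying fee in the portfolio problem of~\cite{KMP25}.

\begin{theorem}[Exact criterion on a ball]\label{thm:family}
Let $\Omega$ be a ball and
\[
 m(x,y)=b(y)\Big(a(x)+\frac\kappa2|x-y|^2\Big),
\]
where $a\in C^1(\X)$ and $b\in C(\X)$ are positive, $\kappa\ge0$, and $a(x)+\frac\kappa2|x|^2$ is uniformly convex. The following are equivalent.
\begin{enumerate}
 \item[(a)] The factor $m$ has \textup{(CP)} on $\Omega$.
 \item[(b)] For all $x,y\in\X$ we have $a(x)+\nabla a(x)\cdot(y-x)\ge\frac\kappa2|x-y|^2$.
 \item[(c)] For all non-degenerate $\mu,\nu$ the optimal plan is unique and is given by a map $T\in C^{0,1/(4n)}(\X;\X)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Quadratic leaky Monge problem]\label{cor:quadratic}
Let $\Omega$ be a ball of diameter $D$ and $m(x,y)=1-\frac k2|x-y|^2$ with $k<2/D^2$. Then $m$ has \textup{(CP)} if and only if $-2/D^2\le k\le0$, that is, if and only if $1\le m\le2$.
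\end{corollary}

In words, continuity holds exactly when mass is never lost and at most doubled.

\section{Continuity of non-conservative optimal maps}\label{sec:theory}

Section~\ref{sec:contact} turns (CP) into a connectedness statement. From it we derive the necessary conditions in Section~\ref{sec:necessary} and the rigidity theorems in Section~\ref{sec:rigidity}. Section~\ref{sec:sufficient} contains the converse, and Section~\ref{sec:isotropic} treats isotropic factors.

\subsection{Potentials and contact sets}\label{sec:contact}

Everything in this subsection holds for any continuous cost $c\ge0$ with $c(y,y)=0$. We use the following result of~\cite[Sections 3.1--3.3]{KMP25}. For all probability measures $\mu,\nu$ on $\X$ the problem~\eqref{KP} has a minimizer, and there are \emph{optimal potentials} $\varphi,\psi\in C(\X)$ with
\begin{equation}\label{eq:dual}
 \varphi(x)+m(x,y)\psi(y)\le c(x,y),\qquad\int\psi\,d\nu=0,\qquad\int\varphi\,d\mu=\min\eqref{KP}.
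\end{equation}
We write
\[
 G_{y,z}(x):=c(x,y)-z\,m(x,y).
\]

\begin{definition}[Contact set]
Let $\varphi\in C(\X)$ and $x\in\X$. The set $\partial\varphi(x)$ consists of all $y\in\X$ for which there is $z\in\R$ such that $G_{y,z}\ge\varphi$ on $\X$, with equality at $x$. Equivalently, $x$ minimizes
\[
 g_y:=\frac{c(\cdot,y)-\varphi}{m(\cdot,y)} .
\]
\end{definition}

By the second description, the relation $y\in\partial\varphi(x)$ is closed under convergence of $x$ and $y$ and uniform convergence of $\varphi$. Evaluating $G_{y,z}\ge\varphi$ at the point $y$ gives
\begin{equation}\label{eq:sign}
 -z\,m(y,y)\ge\varphi(y).
\end{equation}

Let $(\varphi,\psi)$ be optimal potentials. Since $\int m\psi\,d\pi=0$ for every $\pi\in\Gamma_m(\mu,\nu)$, the inequality in~\eqref{eq:dual} is an equality on the support of every optimal plan. In particular, $y\in\partial\varphi(x)$ there. If $\mu$ and $\nu$ have full support, it follows that
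\begin{equation}\label{eq:transform}
 \varphi(x)=\min_yG_{y,\psi(y)}(x),\qquad\psi(y)=\min_xg_y(x).
\end{equation}
The function $\psi$ has a zero, because $\X$ is connected. So $\varphi\le\max c$ everywhere and $\varphi\ge0$ somewhere, which yields
\begin{equation}\label{eq:bound}
 |\psi|\le\max c/\min m .
\end{equation}
By~\eqref{eq:transform} and~\eqref{eq:bound}, the optimal potentials of all pairs of measures with full support form a bounded and equicontinuous family.

The next lemma adapts an argument of Loeper~\cite{Loe09}, see also~\cite[Chapter~12]{Vil09}. In contrast to the classical case, one cannot add constants to the potentials. This is the reason for the sign condition on $z_0$ and $z_1$.

\begin{lemma}[Two-point lemma]\label{lem:two}
Assume \textup{(CP)}. Let $y_0\ne y_1$ be points of $\X$ and let $z_0\le0\le z_1$. Set
\[
 G_i=G_{y_i,z_i},\quad\varphi=\min(G_0,G_1),\quad A_0=\{G_0<G_1\},\quad A_1=\{G_1<G_0\}.
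\]
If $\bar x\in\Omega\cap\overline{A_0}\cap\overline{A_1}$, then $y_0$ and $y_1$ lie in the same connected component of $\partial\varphi(\bar x)$.
\end{lemma}

\begin{proof}
Suppose not. As $\partial\varphi(\bar x)$ is compact, it is covered by disjoint open sets $W_0\ni y_0$ and $W_1\ni y_1$. By closedness of the contact relation, there are an open ball $B\subset\Omega$ around $\bar x$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:split}
 \partial\hat\varphi(x)\subset W_0\cup W_1\qquad\text{whenever }x\in B\text{ and }\|\hat\varphi-\varphi\|_\infty<\varepsilon .
\end{equation}
From now on we only use~\eqref{eq:split} and the fact that $B$ meets $A_0$ and $A_1$. Both survive a small change of $z_0,z_1$, with a smaller $\varepsilon$. So we may assume that either $z_0=z_1=0$ or $z_0<0<z_1$.

We first construct a problem solved by $\varphi$. Let $T=y_0$ on $A_0$ and $T=y_1$ elsewhere. Choose a smooth $\mu$ such that
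\[
 \alpha_0z_0+\alpha_1z_1=0,\qquad\text{where }\alpha_i:=\int_{\{T=y_i\}}m(x,y_i)\,\mu(dx)>0 .
\]
If $z_0=z_1=0$, any smooth $\mu$ will do. Otherwise, take a suitable convex combination of a smooth measure nearly concentrated on $A_0$ and one nearly concentrated on $A_1$. Let $\nu$ be the normalization of $\alpha_0\delta_{y_0}+\alpha_1\delta_{y_1}$. Every $\pi'\in\Gamma_m(\mu,\nu)$ satisfies
\begin{equation}\label{eq:weak}
 \int c\,d\pi'=\sum_{i=0,1}\int_{\X\times\{y_i\}}G_i(x)\,\pi'(dx,dy)\ge\int\varphi\,d\mu ,
\end{equation}
with equality for $\pi:=(\Id,T)_\sharp\mu\in\Gamma_m(\mu,\nu)$.

Now take smooth $\nu_j\to\nu$ weakly. Let $\pi_j=(\Id,T_j)_\sharp\mu$ be optimal for $(\mu,\nu_j)$ with $T_j$ continuous, and let $(\varphi_j,\psi_j)$ be optimal potentials. Along a subsequence, $\pi_j\to\tilde\pi\in\Gamma_m(\mu,\nu)$ weakly and $(\varphi_j,\psi_j)\to(\tilde\varphi,\tilde\psi)$ uniformly. The limits satisfy $\tilde\varphi+m\tilde\psi\le c$ and $\int\tilde\psi\,d\nu=0$. Hence
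\begin{equation}\label{eq:chain}
 \int\varphi\,d\mu\le\int c\,d\tilde\pi=\int\tilde\varphi\,d\mu\le\int c\,d\pi=\int\varphi\,d\mu ,
\end{equation}
and both inequalities are equalities.

We claim that $\tilde\varphi=\varphi$. Let $S_i$ be the support of the restriction of $\mu$ to $\{T=y_i\}$. Equality in the second inequality of~\eqref{eq:chain} gives $\tilde\varphi=G_{y_i,\tilde\psi(y_i)}$ on $S_i$, that is,
\[
 \varphi-\tilde\varphi=\big(\tilde\psi(y_i)-z_i\big)\,m(\cdot,y_i)\qquad\text{on }S_i .
\]
The non-empty closed sets $S_0,S_1$ cover the connected set $\X$, so they meet. Thus the two numbers $\tilde\psi(y_i)-z_i$ have the same sign. Their $\nu$-average is zero, so both vanish, and the claim follows.

The graph of $T_j$ lies in $\supp\pi_j$. By~\eqref{eq:split}, we get $T_j(B)\subset W_0\cup W_1$ for large $j$. On the other hand, $\tilde\pi$ gives equality in~\eqref{eq:weak}, so it sends $A_i$ to $y_i$. Therefore
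\[
 \liminf_j\pi_j(B\times W_i)\ge\tilde\pi(B\times W_i)\ge\mu(B\cap A_i)>0 .
\]
For large $j$ the connected set $T_j(B)$ thus meets both $W_0$ and $W_1$, a contradiction.
\end{proof}

\subsection{Necessary conditions: convexity and a Harnack inequality}\label{sec:necessary}

The following is the main result of the article.

\begin{theorem}[Necessary conditions]\label{thm:necessary}
Assume \textup{(CP)} and let $y\in\Omega$.
\begin{enumerate}
 \item[(i)] Let $H$ be a hyperplane such that the mirror image of $y$ in $H$ lies in $\Omega$. Then $m(\cdot,y)$ is convex on $H\cap\Omega$. In particular, $m(\cdot,y)$ is convex along every line through $y$, and it is convex on all of $\Omega$ if $n\ge3$.
 \item[(ii)] For $x\in\Omega$ and $0\le\theta\le1$ we have $m(y+\theta(x-y),y)\ge\theta\,m(x,y)$.
 \item[(iii)] Let $v,x_1\in\Omega$ and let $x_0$ be a point of the segment $[v,x_1]$ with $|x_0-y|<|x_0-v|$. Then
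 \begin{equation}\label{eq:harnack}
  \frac{m(x_1,y)}{m(x_0,y)}\le\frac{|x_1-v|^2-|x_1-y|^2}{|x_0-v|^2-|x_0-y|^2}.
 \end{equation}
\end{enumerate}
\end{theorem}

Since $m$ is only continuous, we cannot tell where the connected set of Lemma~\ref{lem:two} runs. The idea is to look only at its points close to an endpoint $y_i$ with $z_i=0$. There $G_i=c(\cdot,y_i)$ does not involve $m$, and differences of quadratic costs are affine. Each nearby contact point therefore yields a supporting function for $m$ itself.

\begin{lemma}[Supporting functions]\label{lem:support}
Assume \textup{(CP)}. Let $H$ be the perpendicular bisector of two distinct points $y_0,y_1\in\Omega$, and let $\bar x\in H\cap\Omega$. Then there are points $w\in\Omega$ arbitrarily close to $y_0$ with the following property: some concave function $\ell$, which is affine on $H$, satisfies
\[
 \ell\le m(\cdot,w)\ \text{ on }\X,\qquad\ell(\bar x)=m(\bar x,w),\qquad\ell(w)>0 .
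\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:two} with $z_0=z_1=0$. It shows that $y_0$ is not isolated in $\partial\varphi(\bar x)$. Let $w\in\partial\varphi(\bar x)\setminus\{y_0,y_1\}$ be close to $y_0$, and let $G_{w,-\zeta}\ge\varphi$ with equality at $\bar x$. Since $\varphi(w)>0$, we have $\zeta>0$ by~\eqref{eq:sign}. Put
\[
 \ell:=\frac1\zeta\min_{i=0,1}\big(c(\cdot,y_i)-c(\cdot,w)\big).
\]
This is a minimum of two affine functions that agree on $H$, and it has the three stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
We start with (i). Assume first that $y\notin H$. Let $x',x''\in H\cap\Omega$ have midpoint $\bar x$. Lemma~\ref{lem:support}, applied to $y_0=y$ and its mirror image, gives
\[
 2m(\bar x,w)=\ell(x')+\ell(x'')\le m(x',w)+m(x'',w).
\]
Letting $w\to y$ shows that the continuous function $m(\cdot,y)$ is midpoint convex on $H\cap\Omega$, hence convex. The case $y\in H$ follows by approximating $y$ with points off $H$. Every line through $y$, and for $n\ge3$ every line, lies in a hyperplane through $y$. This proves (i).

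Next, let $x_1\ne y_0$ be points of $\Omega$. As $n\ge2$, there is $y_1\in\Omega\setminus\{y_0\}$ with $|y_1-x_1|=|y_0-x_1|$. We apply Lemma~\ref{lem:support} with $\bar x=x_1$ and use the concavity of $\ell$. It follows that, for each $x_1\in\Omega$, a dense set of $w\in\Omega$ satisfies
\begin{equation}\label{eq:strict}
 m(w+\theta(x_1-w),w)>\theta\,m(x_1,w)\qquad\text{for all }0\le\theta<1 .
\end{equation}
By continuity, this implies (ii).

For (iii), define
\[
 F(x):=\frac{c(x,v)-c(x,y)}{m(x,y)} .
\]
We are given $F(x_0)>0$, so $v\ne y$, and we have to show $F(x_1)\ge F(x_0)$. Suppose that $F(x_1)<F(x_0)$. These strict inequalities persist when $v$ is moved slightly and $x_0$ is moved along with the segment. So we may assume that~\eqref{eq:strict} holds for $w=v$.

Choose $\zeta>0$ with $F(x_1)<\zeta<F(x_0)$ such that $F$ is not identically $\zeta$ on any subinterval of $[x_0,x_1]$. This excludes only countably many values. We use Lemma~\ref{lem:two} with $G_0=G_{y,-\zeta}$ and $G_1=G_{v,0}$. Then $A_0=\{F>\zeta\}$ contains $x_0$, while $A_1=\{F<\zeta\}$ contains $x_1$ and also $v$, because $F(v)<0$. The closures of $A_0$ and $A_1$ cover $[x_0,x_1]$. Hence they share a point of this segment, which has the form
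\[
 \bar x=v+\theta(x_1-v),\qquad0<\theta<1 .
\]
By the lemma there are $v_j\in\partial\varphi(\bar x)\setminus\{v\}$ with $v_j\to v$. Since $\varphi=c(\cdot,v)$ on $\overline{A_1}$, there are numbers $\zeta_j$ such that
\[
 \zeta_j\,m(x,v_j)\ge(v_j-v)\cdot(x-v)-\tfrac12|v_j-v|^2\qquad\text{for }x\in\overline{A_1},
\]
with equality at $\bar x$. Divide by $|v_j-v|$ and pass to a subsequence along which $(v_j-v)/|v_j-v|$ converges to a unit vector $e$. By the equality at $\bar x$, the quotients $\zeta_j/|v_j-v|$ converge to some $\beta\in\R$, and
\[
 \beta\,m(x,v)\ge e\cdot(x-v)\qquad\text{for }x\in\overline{A_1},\text{ with equality at }\bar x .
\]
Taking $x=v+se$ with small $s>0$ shows that $\beta>0$. Taking $x=\bar x$ and $x=x_1$ then gives
\[
 \beta\,m(\bar x,v)=\theta\,e\cdot(x_1-v)\le\theta\beta\,m(x_1,v).
\]
This contradicts~\eqref{eq:strict}.
\end{proof}

\subsection{Rigidity}\label{sec:rigidity}

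\begin{theorem}[No loss is compatible with continuity]\label{thm:loss}
Assume that $m(x,y)\le m(y,y)$ for all $x,y\in\X$. Then $m$ has \textup{(CP)} on $\Omega$ if and only if $m(x,y)=m(y,y)$ for all $x,y\in\X$. In particular, the only factor with $m\le1$, $m(y,y)=1$ and \textup{(CP)} is $m\equiv1$.
\end{theorem}

\begin{proof}
Assume (CP) and let $y\in\Omega$. On each line through $y$, the function $m(\cdot,y)$ is convex by Theorem~\ref{thm:necessary}(i) and has an interior maximum. So it is constant. The identity extends to $\X\times\X$ by continuity. The converse is Remark~\ref{rem:destination}.
\end{proof}

\begin{remark}[The counterexamples are robust]
Let $m\le1$, $m(y,y)=1$ and $m\not\equiv1$. The proof of Theorem~\ref{thm:necessary}(i) shows that the conclusion of Lemma~\ref{lem:two} fails with $z_0=z_1=0$, for interior points $y_0,y_1$ that can be taken arbitrarily close to each other. In that case the proof of the lemma allows any smooth $\mu$ and any smooth sequence $\nu_j\to\nu$. Thus for \emph{every} smooth $\mu$, for instance the uniform one, no continuous optimal map exists to \emph{any} smooth target in a weak neighborhood of a suitable two-point measure.

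This applies to the two families of factors for which~\cite[Section~3.4]{KMP25} constructs optimal maps. For the quadratic cost, those maps can be discontinuous for smooth data as soon as $m$ is not constant, however small the leak is.
\end{remark}

\begin{theorem}[Liouville theorem]\label{thm:liouville}
A continuous factor $m:\R^n\times\R^n\to(0,\infty)$ has \textup{(CP)} on every ball if and only if $m(x,y)$ does not depend on $x$.
\end{theorem}

\begin{proof}
Assume (CP) on every ball, and fix $y$ and $x_0\ne x_1$. For large $s$, apply~\eqref{eq:harnack} with $v=x_0-s(x_1-x_0)$ on a ball containing all four points. The right-hand side tends to $1$ as $s\to\infty$, so $m(x_1,y)\le m(x_0,y)$. Exchanging $x_0$ and $x_1$ gives equality. The converse is again Remark~\ref{rem:destination}.
\end{proof}

One may wonder whether a well-chosen factor can restore continuity for other power costs. It cannot, which is why we concentrate on the quadratic one.

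\begin{proposition}[Other powers]
Let $c(x,y)=|x-y|^p$ with $p>1$ and $p\ne2$. Then no continuous positive factor has \textup{(CP)}.
\end{proposition}

\begin{proof}
Assume (CP) and, after a translation, $0\in\Omega$. Let $e,e'$ be orthonormal. Apply Lemma~\ref{lem:two} with $y_0=-\varepsilon e$, $y_1=\varepsilon e$, $z_0=z_1=0$ and $\bar x=\varepsilon e'$. The contact set meets the hyperplane $e^\perp$ in a point $\varepsilon w_\varepsilon$. By~\eqref{eq:sign}, the associated number is $z=-\varepsilon^p\zeta_\varepsilon$ with $\zeta_\varepsilon\ge0$. The equality at $\bar x$ shows that $w_\varepsilon$ and $\zeta_\varepsilon$ are bounded. Rescaling and letting $\varepsilon\to0$ along a subsequence, we find $w\in e^\perp$ and $\zeta\ge0$ with
\[
 |x-w|^p+\zeta\ge(|x|^2+1)^{p/2}\qquad\text{for all }x\in e^\perp,\text{ with equality at }e' .
\]
Taking $x=sw$ with $s\to\infty$ forces $w=0$. Then $(r^2+1)^{p/2}-r^p$ is maximal at $r=1$. But its derivative there is $p(2^{p/2-1}-1)\ne0$.
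\end{proof}

\subsection{Sufficient conditions}\label{sec:sufficient}

On small balls, the strict form of the convexity condition is sufficient.

\begin{theorem}[Uniform convexity implies continuity]\label{thm:local}
Let $m>0$ be of class $C^4$ near $(x_*,x_*)\in\R^n\times\R^n$, and let $D_x^2m(x_*,x_*)$ be positive definite. Then there is $r_0>0$ such that the following holds on $\Omega=B_r(x_*)$ for all $r<r_0$. For all non-degenerate $\mu,\nu$ the optimal plan is unique and is given by a map $T\in C^{0,1/(4n)}(\X;\X)$.
\end{theorem}

The radius $r_0$ does not depend on the densities or on their bounds. For the proof we use a version of Loeper's volume argument~\cite{Loe09}, which we include for completeness.

\begin{lemma}[Criterion for H\"older continuity]\label{lem:holder}
Assume that $m$ is Lipschitz and that $m(\cdot,y)-m(\cdot,y')$ is $C|y-y'|$-Lipschitz for all $y,y'\in\X$. Let $\mu,\nu$ be non-degenerate, with optimal potentials $(\varphi,\psi)$. Assume that there is $\delta>0$ with the following property.
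\begin{enumerate}
 \item[(L)] Suppose that $y_0,y_1\in\X$, $d:=|y_0-y_1|>0$, and that the functions $G_i=G_{y_i,\psi(y_i)}$ agree at $\bar x\in\X$. Then there is a connected set $K\subset\X$ of diameter at least $\delta d$ such that for each $y\in K$ there is $z$ with
 \[
  G_{y,z}(x)\ge\min(G_0,G_1)(x)+\delta d^2|x-\bar x|^2\quad\text{on }\X,\text{ with equality at }\bar x .
 \]
\end{enumerate}
Then the optimal plan is unique and is given by a map $T\in C^{0,1/(4n)}(\X;\X)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:transform}, the function $\varphi$ is Lipschitz and all its contact sets are non-empty. By the assumption on $m$, the function $g_y-g_{y'}$ is $C|y-y'|$-Lipschitz.

Let $y_i\in\partial\varphi(x_i)$ for $i=0,1$, with $d=|y_0-y_1|>0$, and put $\rho=|x_0-x_1|$. The function $G_0-G_1$ is non-positive at $x_0$ and non-negative at $x_1$, so it vanishes at some $\bar x\in[x_0,x_1]$. Moreover $G_0(\bar x)\le\varphi(\bar x)+C\rho$. Let $K$ be given by (L). Since $g_y-z=(G_{y,z}-\varphi)/m(\cdot,y)$, we obtain
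\[
 g_y(x)-g_y(\bar x)\ge C^{-1}d^2|x-\bar x|^2-C\rho\qquad\text{for }y\in K,\ x\in\X .
\]
For $0<\varepsilon\le\diam\X$, let $K_\varepsilon$ be the $\varepsilon$-neighborhood of $K$ in $\X$. If $y'\in K_\varepsilon\cap\partial\varphi(x)$, then $g_{y'}(x)\le g_{y'}(\bar x)$. Comparing $g_{y'}$ with $g_y$ for a nearby $y\in K$ gives $d^2|x-\bar x|^2\le C(\rho+\varepsilon|x-\bar x|)$, and so
\[
 |x-\bar x|\le r:=C\big(\rho^{1/2}d^{-1}+\varepsilon d^{-2}\big).
\]
Hence an optimal plan supplies $K_\varepsilon$ only from $\overline{B_r(\bar x)}$. The marginal conditions imply $\nu(K_\varepsilon)\le(\max m/\min m)\,\mu(B_r(\bar x))$. As $K$ is connected, it contains at least $d/(C\varepsilon)$ points that are $2\varepsilon$-separated. As $\X$ is a convex body, it follows that $\nu(K_\varepsilon)\ge C^{-1}d\varepsilon^{n-1}$. Therefore
\[
 d\,\varepsilon^{n-1}\le C\big(\rho^{n/2}d^{-n}+\varepsilon^nd^{-2n}\big).
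\]
Choose $\varepsilon=\gamma d^{2n+1}$ with a constant $\gamma>0$ so small that the last term is absorbed on the left. This leaves $d^{2n^2}\le C\rho^{n/2}$, that is, $d\le C\rho^{1/(4n)}$. So $\partial\varphi$ is single-valued and H\"older continuous, and every optimal plan is supported on its graph.
\end{proof}

To verify (L) we expand around $\bar x$. With
\[
 \mathcal R(x,y):=m(x,y)-m(\bar x,y)-\nabla_xm(\bar x,y)\cdot(x-\bar x)
\]
we have the exact identity
\begin{equation}\label{eq:taylor}
 G_{y,z}(x)=G_{y,z}(\bar x)+\nabla G_{y,z}(\bar x)\cdot(x-\bar x)+\tfrac12|x-\bar x|^2-z\,\mathcal R(x,y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We take $x_*=0$ and verify (L). All constants are independent of $r$, which is assumed to be small. By~\eqref{eq:bound}, the value $u:=G_0(\bar x)=G_1(\bar x)$ is $O(r^2)$. For $y\in B_{3r}$ set
\[
 z(y):=\frac{c(\bar x,y)-u}{m(\bar x,y)},\qquad q(y):=y+z(y)\nabla_xm(\bar x,y).
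\]
Then $z(y_i)=\psi(y_i)$, and $G_{y,z(y)}$ has value $u$ and gradient $\bar x-q(y)$ at $\bar x$. Differentiation gives
\begin{gather*}
 z=O(r^2),\qquad Dz=O(r),\qquad D^2z=m(0,0)^{-1}I+O(r),\\
 q(y)=y+O(r^2),\qquad Dq=I+O(r),\qquad D^2q=O(1).
\end{gather*}
Thus $q$ is a diffeomorphism of $B_{3r}$ onto a set containing $B_{2r}$, and $q(\X)\subset B_{2r}$. For $0\le t\le1$ define
\[
 y_t:=q^{-1}\big((1-t)q(y_0)+tq(y_1)\big).
\]
Then $\dot y_t=y_1-y_0+O(rd)$ and $\ddot y_t=O(d^2)$. The second derivative of $\frac12|y_t|^2$ equals $d^2(1+O(r))>0$, so $y_t\in\X$.

For $x\in\X$, the function $\mathcal R(x,y)$ and its first two derivatives in $y$ are $O(|x-\bar x|^2)$. By uniform convexity, $\mathcal R(x,y)\ge C^{-1}|x-\bar x|^2$. Hence
\[
 \frac{d^2}{dt^2}\big[z(y_t)\mathcal R(x,y_t)\big]=\frac{|\dot y_t|^2\,\mathcal R(x,y_t)}{m(0,0)}+O\big(rd^2|x-\bar x|^2\big)\ge C^{-1}d^2|x-\bar x|^2 .
\]
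The other terms of~\eqref{eq:taylor} are affine in $t$. It follows that
\[
 G_{y_t,z(y_t)}(x)\ge(1-t)G_0(x)+tG_1(x)+C^{-1}t(1-t)d^2|x-\bar x|^2 .
\]
So (L) holds with $K=\{y_t:\frac14\le t\le\frac34\}$, and Lemma~\ref{lem:holder} applies.
\end{proof}

\subsection{Isotropic factors}\label{sec:isotropic}

Convexity alone does not imply (CP), even on small balls. If the factor depends only on the distance, the gain has to be exactly of quadratic order.

\begin{theorem}[Isotropic factors]\label{thm:isotropic}
Let $m(x,y)=M(|x-y|)$ with $M$ continuous and positive.
\begin{enumerate}
 \item[(i)] If $m$ has \textup{(CP)} on some $\Omega$, then either $M$ is constant near $0$, or there is $C>0$ with $C^{-1}\rho^2\le M(\rho)-M(0)\le C\rho^2$ for all small $\rho$.
 \item[(ii)] If $m$ is of class $C^4$, then it has \textup{(CP)} on all sufficiently small balls if and only if $M$ is constant near $0$ or $M''(0)>0$.
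\end{enumerate}
\end{theorem}

For example, let $k>0$. The gain $e^{k|x-y|^2}$ has (CP) on small balls, whereas $e^{k|x-y|}$ and $e^{k|x-y|^4}$ have it on no domain.

\begin{proof}
Part (ii) follows from (i), Theorem~\ref{thm:local} and Remark~\ref{rem:destination}. For (i) we may assume that $0\in\Omega$, that $M(0)=1$, and that $M$ is not constant near $0$. By Theorem~\ref{thm:necessary}(i), the function $M$ is convex and non-decreasing on $[0,\diam\Omega]$. So its right derivative is positive away from $0$. Fix $\sigma>0$ so small that $\overline{B_{2\sigma}}\subset\Omega$ and $M$ is $\sigma^{-1}$-Lipschitz on $[0,2\sigma]$.

Fix a unit vector $e$. For $|s|\le\sigma$ let
\[
 \zeta_s:=\frac{\sigma^2-s^2}{2M(|s|)},\qquad G^s:=G_{se,-\zeta_s},
\]
so that $G^s(0)=\sigma^2/2$. Then $G^s(x)=\frac12(\sigma^2+|x|^2)+E^s(x)$, where
\[
 E^s(x):=-s\,x\cdot e+\zeta_s\big(M(|x-se|)-M(|s|)\big).
\]
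We claim that
\begin{equation}\label{eq:axis}
 E^s\ge\min(E^{s_0},E^\sigma)\qquad\text{for }s_0\in\{-\sigma/2,0\}\text{ and }s_0\le s\le\sigma .
\end{equation}
For small $t$, the difference $E^{s_0}(te)-E^\sigma(te)$ deviates from $(\sigma-s_0)t$ by at most $\sigma|t|/2$, so it has the sign of $t$. Hence Lemma~\ref{lem:two} applies to $\varphi=\min(G^{s_0},G^\sigma)\ge0$ at $\bar x=0$. Let $y\in\partial\varphi(0)$. The associated $z$ is non-positive by~\eqref{eq:sign}. If $y$ had a non-zero component $\xi$ orthogonal to $e$, the monotonicity of $M$ would give
\[
 G_{y,z}(\varepsilon\xi)<G_{y,z}(0)=\varphi(0)\le\varphi(\varepsilon\xi)
\]
for small $\varepsilon>0$, which is impossible. So $\partial\varphi(0)$ lies on the axis $\R e$. By the lemma it contains the segment $[s_0e,\sigma e]$, and this proves~\eqref{eq:axis}.

For the lower bound, take $s_0=-\sigma/2$ and $s=0$. Let $0<\varepsilon\le1/(2\sigma)$, let $\rho$ be small, and choose $x$ with $|x|=\rho$ and $x\cdot e=-\varepsilon\rho^2$. Then $|x-s_0e|^2\ge\sigma^2/4+\rho^2/2$. Therefore
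\[
 E^\sigma(x)=\sigma\varepsilon\rho^2,\qquad E^{s_0}(x)\ge(\gamma-\sigma\varepsilon/2)\rho^2,
\]
with $\gamma>0$ independent of $\varepsilon$ and $\rho$. For a fixed small $\varepsilon$, inequality~\eqref{eq:axis} gives $\frac{\sigma^2}2(M(\rho)-1)=E^0(x)\ge\sigma\varepsilon\rho^2$.

For the upper bound, take $s_0=0$ and $s=\sigma/2$. Put $\tau:=\frac\sigma2(M(\rho)-1)\le\rho$, and choose $x$ with $|x|=\rho$ and $x\cdot e=-\tau$. Then $E^0(x)=E^\sigma(x)=\sigma\tau$. Moreover $0\le|x-se|-s\le\tau+\rho^2/\sigma$ and $\zeta_s\le3\sigma^2/8$. So~\eqref{eq:axis} yields
\[
 \sigma\tau\le E^s(x)\le\tfrac12\sigma\tau+\tfrac38(\sigma\tau+\rho^2),
\]
that is, $\sigma\tau\le3\rho^2$.
\end{proof}

\section{Relation to existing regularity theory}\label{sec:literature}

We compare our results with classical optimal transport in Section~\ref{sec:classical}, with generated Jacobian equations in Section~\ref{sec:gje}, and with other work on transport with varying mass in Section~\ref{sec:unbalanced}.

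\subsection{Relation to classical optimal transport}\label{sec:classical}

Two ideas are taken from Loeper~\cite{Loe09}. The first is that a disconnected contact set produces discontinuous maps for smooth data, which underlies Lemma~\ref{lem:two}. The second is the comparison of a tube with a ball in Lemma~\ref{lem:holder}. The concavity in $t$ used for Theorem~\ref{thm:local} is analogous to the one Kim and McCann~\cite{KM12} derive from non-negative cross-curvature. The property (CP) is modeled on the transport continuity property of Figalli, Rifford and Villani~\cite{FRV11}. We have not optimized the exponent $1/(4n)$. Under the strict Ma--Trudinger--Wang (MTW) condition, the sharp interior exponent in the classical case is $1/(2n-1)$, by Liu~\cite{Liu09}.

Two cases of Theorem~\ref{thm:family} are related to classical costs. If $\kappa=0$, then~\eqref{KP} is a classical problem for the cost $c(x,y)/a(x)$. Up to a function of $x$, this is the scalar product of points on two hypersurfaces of $\R^{n+1}$, a type of cost found among the examples of~\cite{MTW05}. If $a=b=1$ and $\kappa>0$, then $\log(1+\kappa\varphi)$ is a classical potential for the cost $\log m$. The MTW tensor of costs depending on the distance was computed by Lee and Li~\cite{LL09}. The results of Section~\ref{sec:theory} do not rely on any such reduction.

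\subsection{Relation to generated Jacobian equations}\label{sec:gje}

Up to signs, $G_{y,z}(x)$ is a generating function in the sense of Trudinger~\cite{Tru14}, provided that $m$ is smooth and that twist and non-degeneracy conditions hold. In that setting, Guillen and Kitagawa~\cite{GK17} prove regularity under a weak MTW-type condition. Jeong~\cite{Jeo21} and Rankin~\cite{Ran22} prove interior H\"older estimates under the strict condition. Loeper and Trudinger~\cite{LT21} develop the convexity theory for $C^2$ generating functions.

These works take the structural conditions as hypotheses. They do not determine which factors satisfy them, and they do not cover factors such as $e^{-k|x-y|}$. In~\eqref{KP} one must also respect the constraint $\int\psi\,d\nu=0$, which limits the configurations available for a counterexample. Theorem~\ref{thm:necessary} assumes no differentiability, twist or non-degeneracy, and its conclusions are explicit conditions on $m$. On the positive side, our contribution is to verify (L), including the required convexity of the target, from a second-order condition on $m$.

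\subsection{Relation to unbalanced and non-conservative transport}\label{sec:unbalanced}

The closest regularity study for transport with varying mass that we know is by Gallou\"et, Ghezzi and Vialard~\cite{GGV21}. For the Wasserstein--Fisher--Rao metric they consider the cost $-\log\cos^2\dist(x,y)$, and they find that the weak MTW condition fails on Euclidean space. This concerns one particular law, in a model with penalized marginals. Theorem~\ref{thm:loss} shows that in~\eqref{KP} continuity fails for all laws of loss. The subsequent work~\cite{ASR26} on~\eqref{KP} is about algorithms for the discrete problem. We are not aware of earlier results on the continuity of optimal maps for~\eqref{KP}.

\appendix
\section{Proofs for Section~\ref{sec:example}}\label{app}

\subsection{The exact criterion on a ball}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Clearly (c) implies (a). If (a) holds, differentiating Theorem~\ref{thm:necessary}(ii) at $\theta=1$ gives $(x-y)\cdot\nabla_xm(x,y)\le m(x,y)$, which is (b).

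It remains to deduce (c) from (b). By Remark~\ref{rem:destination} we may assume $b\equiv1$, and we take $\Omega=B_R(0)$. The Lipschitz assumptions of Lemma~\ref{lem:holder} hold, so it suffices to verify (L).

\smallskip
\emph{Step 1: The function $1-\kappa\psi$ is positive.} We have $a+\kappa G_{y,z}=(1-\kappa z)m(\cdot,y)$. So~\eqref{eq:transform} gives
\[
 a(x)+\kappa\varphi(x)=\min_y\,(1-\kappa\psi(y))\,m(x,y),
\]
and every $y$ attains this minimum for some $x$. If $1-\kappa\psi\le0$ at one point, then $a+\kappa\varphi\le0$ everywhere, and hence $1-\kappa\psi\le0$ everywhere. This contradicts $\int\psi\,d\nu=0$. The constants below may depend on the minimum and maximum of $1-\kappa\psi$.

\smallskip
\emph{Step 2: Coordinates.} Let $y_0,y_1,\bar x$ be as in (L). Put $u=G_0(\bar x)$, $z_i=\psi(y_i)$ and $p_i=\nabla G_i(\bar x)$. The function
\[
 N(y):=a(\bar x)+\nabla a(\bar x)\cdot(y-\bar x)-\kappa\,c(\bar x,y)
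\]
is concave, non-negative on $\X$ by (b), and positive at $\bar x$. Therefore $N>0$ on $\Omega$. For $(p,z)\in\R^n\times\R$ with $\lambda:=1-\kappa z>0$ define
\begin{align*}
 Y(p,z)&:=\bar x-\frac{p+z\nabla a(\bar x)}\lambda,\\
 Q(p,z)&:=\frac{|p+z\nabla a(\bar x)|^2}{2\lambda}-z\,a(\bar x)-u,\\
 P(p,z)&:=\frac\lambda2\big(|Y|^2-R^2\big)-Q .
\end{align*}
If $Y\in\X$, then $G_{Y,z}$ has value $u+Q$ and gradient $p$ at $\bar x$. In particular, $Y=y_i$, $Q=0$ and $P\le0$ at $(p_i,z_i)$. The function $Q$ is convex. The function $P$ is affine, since $\lambda$ and $\lambda Y$ are affine and
\[
 P=\lambda Y\cdot\bar x-\frac\lambda2\big(|\bar x|^2+R^2\big)+z\,a(\bar x)+u .
\]
Differentiating in $z$ gives
\[
 \partial_zQ=-N(Y),\qquad\partial_zP=N(0)+\frac{\kappa R^2}2>0,\qquad\partial_zY=-\frac{\nabla a(\bar x)+\kappa(\bar x-Y)}\lambda .
\]

\smallskip
\emph{Step 3: A curve from $y_0$ to $y_1$ inside the ball.} For $0\le t\le1$ let $(p_t,\bar z_t)=(1-t)(p_0,z_0)+t(p_1,z_1)$. Write $\lambda_i=1-\kappa z_i$ and $\bar\lambda_t=1-\kappa\bar z_t$. Then
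\begin{equation}\label{eq:chord}
 Y(p_t,\bar z_t)=\frac{(1-t)\lambda_0y_0+t\lambda_1y_1}{\bar\lambda_t},\qquad
 Q(p_t,\bar z_t)=-\frac{\lambda_0\lambda_1}{2\bar\lambda_t}\,t(1-t)d^2 .
\end{equation}
We have $Q\ge-\lambda R^2/2-P$, and the right-hand side is affine with $z$-derivative $-N(0)<0$. So $Q(p_t,z)\to\infty$ as $z\to-\infty$, uniformly in $t$. By convexity, the set of $z\le\bar z_t$ with $Q(p_t,z)\le0$ is an interval $[z_t,\bar z_t]$, and $Q(p_t,z_t)=0$.

On this interval $P\le0$, with strict inequality for $z<\bar z_t$. Since $\frac\lambda2(|Y|^2-R^2)=P+Q$, we get $Y\in\X$ on the interval and $Y\in\Omega$ for $z<\bar z_t$. Thus $Q(p_t,\cdot)$ is strictly decreasing there, and $z_t$ is its only zero in $(-\infty,\bar z_t]$. Being unique and bounded, $z_t$ depends continuously on $t$, and it agrees with the earlier $z_0,z_1$ at $t=0,1$. Hence $y_t:=Y(p_t,z_t)$ is a continuous curve in $\X$ from $y_0$ to $y_1$.

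\smallskip
\emph{Step 4: Verification of \textup{(L)}.} The derivatives $\partial_zQ$ and $\partial_zY$ are uniformly bounded on $[z_t,\bar z_t]$. Together with~\eqref{eq:chord}, this gives
\[
 t(1-t)d^2\le C(\bar z_t-z_t),\qquad\dist(y_t,\{y_0,y_1\})\le Ct(1-t)d+C(\bar z_t-z_t).
\]
As $d\le2R$, it follows that $d\cdot\dist(y_t,\{y_0,y_1\})\le C(\bar z_t-z_t)$. Let $K$ be a piece of the curve that stays in the shell $\{d/3\le|y-y_0|\le2d/3\}$ and joins its two boundary spheres. Then $\diam K\ge d/3$, and $\bar z_t-z_t\ge C^{-1}d^2$ along this piece.

For our factor the remainder $\mathcal R$ in~\eqref{eq:taylor} does not depend on $y$, and $\mathcal R(x)\ge C^{-1}|x-\bar x|^2$ by uniform convexity. Therefore, along $K$,
\[
 G_{y_t,z_t}=(1-t)G_0+tG_1+(\bar z_t-z_t)\mathcal R\ge\min(G_0,G_1)+C^{-1}d^2|\cdot-\bar x|^2 ,
\]
with equality at $\bar x$. This is (L).
\end{proof}

\subsection{The quadratic leaky Monge problem}

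\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
For $k>0$ the property (CP) fails by Theorem~\ref{thm:loss}, and for $k=0$ it is Caffarelli's theorem. For $k<0$ apply Theorem~\ref{thm:family} with $a=b=1$ and $\kappa=-k$. Condition (b) then reads $\kappa D^2\le2$.
\end{proof}

\end{document}
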